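# Premature Collapse of Gaussian Relaxation in One Dimension: Sharp Regularity, Lower Bounds, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomes and Gomes minimize a function $f$ on the line by following the gradient flow of its Gaussian average in the mean $\mu$ and the standard deviation $\sigma$. We determine when this flow can lose all its variance at a point where $f'\neq0$. Among coercive functions whose derivative has polynomial growth and local concave modulus of continuity $\omega$, this is impossible if and only if $\int_0^1\omega(s)^{-3}ds=\infty$. Thus, the critical Hölder class is $C^{1,1/3}$. Below the threshold, we construct a function with a single critical point for which every trajectory with $\mu(0)\neq0$ collapses in finite time at a non-critical point. On a slope of unit length with $\frac12\le f'\le2$ and $L$-Lipschitz derivative, the worst-case value of $\sigma$ is of order $L^{-3/2}$ as $L\to\infty$, for fixed small $\sigma(0)$. Finally, we consider the sampling algorithm, with rejection sampling but without restart, adaptivity, or sparse sampling. We construct a locally Lipschitz objective on which it converges to a non-stationary point with probability tending to one as the initial variance tends to zero.

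## 1. Introduction

Many derivative-free methods use one parameter both as a sampling radius and as a bound on the step length. If this parameter vanishes too early, the method stops while the objective is still decreasing. Any global convergence theory for such a method must first exclude this possibility.

The main contribution of this paper is the exact regularity needed to exclude it for the relaxation flow of Gomes and Gomes [7]. We also find the worst-case loss of variance on smooth slopes, and we show that their sampling algorithm can stop on a Lipschitz slope.

### 1.1. Relaxation and premature collapse

Let $Z$ be a standard Gaussian variable. The relaxed functional and its gradient flow are
$$
F(\mu,\sigma)=E f(\mu+\sigma Z),\qquad (\dot\mu,\dot\sigma)=-\nabla F(\mu,\sigma). \tag{1.1}
$$
A *trajectory* is a maximal solution of (1.1) in the half-plane $\sigma>0$, defined on $[0,T)$ with $T\le\infty$. It *collapses prematurely* if it converges to a point $(\bar\mu,0)$ with $f'(\bar\mu)\ne0$.

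In [7], the flow is shown to converge to the minimizer for coercive, strictly convex $C^2$ objectives with polynomial growth. The authors ask for further global convergence properties. Functions with a single critical point, which have no spurious local minima, are a natural next class.

We show that convergence can fail in this class for almost every initial condition. For coercive $f\in C^{1,\alpha}_{\rm loc}$ with $f'$ of polynomial growth, premature collapse is possible exactly when $\alpha<1/3$ (Theorem 3.1). The direct estimate $|\dot\sigma|\le C\sigma^\alpha$ excludes it only for $\alpha=1$, so the positive part also requires a cancellation.

### 1.2. Gradient flow approximation

The algorithm in [7] fits a quadratic to $n$ Gaussian samples and follows the flow of that quadratic. Each step moves $\mu$ by at most a fixed multiple of $\sigma$. Therefore, $\int|d\mu|/\sigma$ measures the cost of tracking a trajectory. Consider unit-length slopes with $\frac12\le f'\le2$ and $L$-Lipschitz derivative, and fix a small $\sigma(0)$. The worst-case cost is then of order $L^{3/2}$ (Theorem 4.1). Gradient descent with step $1/L$ crosses the same slope in $O(L)$ iterations.

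These results concern the exact flow. For the random iterates, we give a separate example (Theorem 5.1). It applies for every $n\ge3$, with small initial variance, to the version of the algorithm considered in the local convergence theorem [7, Theorem 5.1]. The objective is locally Lipschitz, but not $C^1$.

### 1.3. Prior work

McKinnon [12] showed that the Nelder–Mead method can converge to a non-stationary point. Audet [2] gave examples that delimit the convergence theory of pattern search, and Huang and Zhang [9] studied non-convergence of probabilistic direct search. Glasmachers [6] gave both convergence criteria and examples of premature convergence for the $(1+1)$ evolution strategy.

The closest positive result is due to Akimoto, Auger, and Hansen [1]. They exclude convergence to non-critical points for a rank-based Gaussian flow on $C^2$ functions with null level sets. Their argument uses the growth of the variance on linear functions. In the opposite direction, some estimation of distribution algorithms stall because the variance shrinks on linear functions [8]. The flow (1.1) keeps $\sigma$ constant on linear functions, so neither mechanism decides its behavior.

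Iwakiri, Wang, Ito, and Takeda [11] obtain stationarity rates for a related single-loop homotopy method. They assume a Lipschitz gradient, and their step in the mean is not limited by the smoothing radius. To our knowledge, neither a regularity threshold for (1.1) nor an example of its premature collapse was known.

The exponent $1/3$ appears for the same reason as in Onsager's conjecture [5, 10]: the defect in a conservation law is cubic in the increments of a function. We use no result from that theory. Our classical tools are Osgood's criterion, first-order averaging [13], and Jacobi's formula for least squares [3, 4].

### 1.4. Proof outline

For a quadratic objective, $\sigma/|F_\mu|$ is constant along the flow. In Section 2, we find a correction of this ratio whose derivative is cubic in the oscillation of $f'$. This gives the positive results. The cubic term has nonzero mean when $f'$ is a skewed periodic wave, so a long enough wave train halves $\sigma$. The examples in Sections 3 and 4 concatenate such trains. Section 5 uses a sawtooth of large amplitude, whose effect survives discretization and sampling.

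## 2. Mathematical properties of the flow on a slope

### 2.1. Assumptions and elementary properties

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Concavity gives $\omega(as)\le\max\{1,a\}\,\omega(s)$.

We write $f\in C^{1,\omega}_p$ if $g=f'$ has polynomial growth and, on each bounded interval, $|g(x)-g(y)|\le C\omega(|x-y|)$ for some $C$. We call $f$ *coercive* if $f(x)\to\infty$ as $|x|\to\infty$. Then all trajectories are bounded [7, Section 2.1].

Let $H_0=1$, $H_1=z$, $H_2=z^2-1$, $H_3=z^3-3z$. For $0\le k\le3$, set
$$
G_k(\mu,\sigma)=\sigma^k\partial_\mu^{k+1}F=E[g(\mu+\sigma Z)H_k(Z)].
$$
Since $F_\sigma=\sigma F_{\mu\mu}$, the flow is $\dot\mu=-G_0$, $\dot\sigma=-G_1$. Moreover, for $k=0,1$,
$$
\sigma\partial_\mu G_k=G_{k+1},\qquad \sigma\partial_\sigma G_k=kG_k+G_{k+2}. \tag{2.1}
$$
Where $G_0>0$, a trajectory is a graph $\sigma(\mu)$, traversed from right to left, and
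$$
\frac{d\sigma}{d\mu}=\frac{G_1}{G_0}. \tag{2.2}
$$

**Lemma 2.1.** *Let $I'$ be a compact interval in the interior of a bounded interval $I$. Suppose $|g(x)|\le K(1+|x|)^d$ on $\mathbb R$ and $|g(x)-g(y)|\le K\omega(|x-y|)$ on $I$. Then*
$$
|G_0-g(\mu)|+|G_1|+|G_3|\le C\omega(\sigma)\qquad\text{on } I'\times(0,1],
$$
*where $C$ depends only on $K,d,I,I',\omega$. If the modulus bound holds on $\mathbb R$, the estimate holds on the whole half-plane, with $C$ an absolute multiple of $K$.*

*Proof.* For $\mu\in I'$ and $\sigma\le1$, the hypotheses give
$$
|g(\mu+\sigma Z)-g(\mu)|\le C\omega(\sigma|Z|)(1+|Z|)^d\le C\omega(\sigma)(1+|Z|)^{d+1}.
$$
In the global case, the left-hand side is at most $K\omega(\sigma)(1+|Z|)$ for all $\mu,\sigma$. We conclude by using $EH_1(Z)=EH_3(Z)=0$. ∎

### 2.2. An almost conserved quantity

**Proposition 2.2.** *Let $g$ be continuous with polynomial growth. Along every trajectory,*
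$$
\frac{d}{dt}\,\frac{F_\mu^2-F_\sigma^2}{\sigma^2}=2F_\sigma^2\,\partial_\mu^4F. \tag{2.3}
$$
*Consequently, where $|G_1|<|G_0|$, the quantity $\rho=\sigma/\sqrt{G_0^2-G_1^2}$ satisfies*
$$
\frac{d\rho}{d\mu}=\frac{G_1^2G_3}{G_0\,(G_0^2-G_1^2)^{3/2}}. \tag{2.4}
$$

*Proof.* By (2.1),
$$
\frac d{dt}\frac{G_0}{\sigma}=-\frac{G_1G_2}{\sigma^2},\qquad
\frac d{dt}\frac{G_1}{\sigma}=-\frac{G_0G_2+G_1G_3}{\sigma^2}.
$$
In the derivative of $(G_0/\sigma)^2-(G_1/\sigma)^2=\rho^{-2}$, the terms containing $G_2$ cancel. What remains is $2G_1^2G_3/\sigma^3$, which gives (2.3). Multiplying by $-\rho^3/2$ and dividing by $\dot\mu=-G_0$ gives (2.4). ∎

### 2.3. Oscillating slopes

Let $W(y)=\sin y-\frac12\sin2y$, so that $|W|,|W'|\le2$. Set $W_k(y,s)=E[W(y+sZ)H_k(Z)]$. Then
$$
W_1=s\big(e^{-s^2/2}\cos y-e^{-2s^2}\cos2y\big),\qquad
W_3=s^3\big(-e^{-s^2/2}\cos y+4e^{-2s^2}\cos2y\big).
$$
In $W_1^2W_3$, only the monomial $\cos^2y\cos2y$ has nonzero mean. Its mean is $1/4$, and its coefficient is $6s^5e^{-3s^2}$. Hence,
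$$
\int_0^{2\pi}W_1^2W_3\,dy=3\pi s^5e^{-3s^2}. \tag{2.5}
$$
We fix $c_0=\min_{1/4\le s\le2}\pi s^5e^{-3s^2}$ and $A=2/c_0$.

**Lemma 2.3.** *For every $K\ge1$, there is $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\lambda>0$, and $J=[b,\,b+2\pi\lambda\lceil A\epsilon^{-3}\rceil]$. Suppose that, on $J\times(0,3\lambda]$,*

- *(a) $|G_0-1|\le\epsilon_0$ and $|G_1|+|G_3|\le K\epsilon$;*
- *(b) $\big|G_k-\epsilon W_k\big(\frac{\mu-b}{\lambda},\frac\sigma\lambda\big)\big|\le\epsilon_0\epsilon$ for $k=1,3$, whenever $\operatorname{dist}(\mu,\partial J)\ge\lambda/\epsilon$.*

*If a positive solution of (2.2) on $J$ has $\sigma\le\lambda$ at the right endpoint, then $\sigma\le3\lambda$ on $J$ and $\sigma(b)\le\lambda/2$.*

*Proof.* Implicit constants depend only on $K$, and we take $\epsilon_0$ small. Put $y=(\mu-b)/\lambda$ and $u=\rho/\lambda$. While $\sigma\le3\lambda$, condition (a) and (2.4) give
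$$
u=\sigma/\lambda+O(\epsilon_0),\qquad du/dy=O(\epsilon^3).
$$
Where (b) applies, we also have
$$
du/dy=\epsilon^3\big[(W_1^2W_3)(y,u)+O(\epsilon_0)\big]. \tag{2.6}
$$

Divide $J$ into periods of length $2\pi$ in $y$, and follow them from right to left. Initially, $u\le1+O(\epsilon_0)$. If a period starts with $u\le2$ and $\sigma<3\lambda$, then, by continuity, $\sigma<3\lambda$ throughout it, and $u$ varies by $O(\epsilon^3)$.

Call a period *interior* if (b) applies on all of it. There are $O(1/\epsilon)$ other periods, located at the two ends of $J$. Together, they change $u$ by $O(\epsilon^2)$.

If an interior period starts with $u\in[1/4,2]$, we freeze $u$ in (2.6) and use (2.5). This shows that the period lowers $u$ by at least $2c_0\epsilon^3$. By induction, every period starts with $u\le2$ and $\sigma<3\lambda$.

There are at least $\epsilon^{-3}/c_0$ interior periods, so $u$ falls below $1/4$ during them. Afterwards, it stays below $1/4+O(\epsilon^2)$. Thus, $\sigma(b)/\lambda\le1/4+O(\epsilon_0)\le1/2$. ∎

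To iterate this lemma, we associate with a modulus $\omega$ the numbers
$$
\lambda_m=2^{-m},\qquad \epsilon_m=\omega(\lambda_m),\qquad \ell_m=2\pi\lambda_m\lceil A\epsilon_m^{-3}\rceil.
$$
A *chain* is a finite or infinite sequence of adjacent intervals $J_m=[b_{m+1},b_m]$ of lengths $\ell_m$, starting at an index $m_1$. Its *profile* is
$$
r(x)=\epsilon_mW\big((x-b_{m+1})/\lambda_m\big)\ \text{ on } J_m,\qquad r=0\ \text{ elsewhere}.
$$
For $x,y\in J_m$, concavity of $\omega$ gives $|r(x)-r(y)|\le\epsilon_m\min\{4,2|x-y|/\lambda_m\}\le4\omega(|x-y|)$. Since $r$ vanishes at all the endpoints,
$$
|r|\le2\epsilon_{m_1},\qquad |r(x)-r(y)|\le8\,\omega(|x-y|)\quad\text{on }\mathbb R. \tag{2.7}
$$

## 3. Sharp regularity

**Theorem 3.1.** *Let $\omega$ be a modulus.*

*(i) Suppose $\int_0^1\omega(s)^{-3}ds=\infty$, and let $f\in C^{1,\omega}_p$ be coercive. Then $\nabla F\to0$ along every trajectory as $t\to T$. In particular, every accumulation point of the form $(\bar\mu,0)$ satisfies $f'(\bar\mu)=0$.*

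*(ii) Suppose $\int_0^1\omega(s)^{-3}ds<\infty$. Then there is an even, coercive $f\in C^{1,\omega}_p$, with $xf'(x)>0$ for all $x\ne0$, such that every trajectory with $\mu(0)\ne0$ collapses prematurely in finite time.*

For $\omega(s)=s^\alpha$, part (i) covers $1/3\le\alpha\le1$, and part (ii) covers $0<\alpha<1/3$.

We prove the theorem in Section 3.3. For part (ii), an infinite chain captures every trajectory that arrives with small $\sigma$. To reach all initial conditions, we place rescaled copies of the chain on $x^4/4$, whose flow makes $\sigma$ small relative to $\mu$.

### 3.1. Perturbations of the quartic

Let $\mathcal G$ be the set of odd continuous functions $g$ with $|g(x)-x^3|\le\delta|x|^3$. The absolute constant $\delta\in(0,1/2]$ is fixed by the next lemma.

**Lemma 3.2.** *If $\delta$ is small enough, the following holds for $g\in\mathcal G$ and $\mu>0$. First,*
$$
\tfrac12(\mu^3+3\mu\sigma^2)\le G_0\le2(\mu^3+3\mu\sigma^2). \tag{3.1}
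$$
*Second, along trajectories, $z=\mu/\sigma$ satisfies*
$$
\frac{d\log z}{d\log(1/\mu)}\ge\frac{z^2}{2(z^2+3)} \tag{3.2}
$$
*whenever $z\le2$, and also whenever $g(x)=x^3$ on $[2\mu/3,4\mu/3]$.*

*Proof.* Let $e(x)=g(x)-x^3$ and $D=Ee(\mu+\sigma Z)$, so that $G_0=\mu^3+3\mu\sigma^2+D$. Let $\Gamma$ be the density of $\mu+\sigma Z$. Since $e$ is odd,
$$
D=\int_0^\infty e(x)\big(\Gamma(x)-\Gamma(-x)\big)dx.
$$
The kernel is non-negative, so $|D|\le\delta(\mu^3+3\mu\sigma^2)$. This proves (3.1).

Next,
$$
\dot z/z=\partial_\mu G_0-G_0/\mu=2\mu^2+D_\mu-D/\mu.
$$
We claim that $|D_\mu-D/\mu|\le C\delta\mu^2$ in both cases, with $C$ absolute.

Suppose $z\le2$. For $0\le\nu\le\mu$,
$$
|D_{\mu\mu\mu}(\nu,\sigma)|=\sigma^{-3}\big|E[e(\nu+\sigma Z)H_3(Z)]\big|\le C\delta.
$$
Since $D$ is odd in its first argument, $|D_{\mu\mu}(\nu,\sigma)|\le C\delta\nu$. The claim follows from $\mu D_\mu-D=\int_0^\mu\nu D_{\mu\mu}(\nu,\sigma)\,d\nu$.

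Suppose instead that $z\ge2$ and $e=0$ on $[2\mu/3,4\mu/3]$. Then $|D/\mu|\le2\delta\mu^2$. Moreover, $e(\mu+\sigma Z)\neq0$ forces $\mu\le3\sigma|Z|$. Therefore,
$$
|D_\mu|=\sigma^{-1}\big|E[e(\mu+\sigma Z)Z]\big|\le64\,\delta\sigma^2EZ^4\le C\delta\mu^2.
$$

For small $\delta$, the claim gives $\dot z/z\ge\mu^2$. Dividing by $-\dot\mu/\mu\le2\mu^2(1+3z^{-2})$ yields (3.2). ∎

### 3.2. A trap

Suppose $\int_0^1\omega^{-3}<\infty$. Since $\int_{\lambda_{m+1}}^{\lambda_m}\omega^{-3}\ge\frac12\lambda_m\epsilon_m^{-3}$, we have $\sum\ell_m<\infty$. Let $r$ be the profile of the infinite chain with
$$
b_m=1+\sum_{k\ge m}\ell_k,\qquad m\ge m_1.
$$
We take $m_1$ so large that $r$ is supported in $[1,2]$ and $|r|\le\delta$.

**Proposition 3.3.** *There is $\sigma_*>0$, depending only on $\omega$ and $m_1$, with the following property. If $g\in\mathcal G$ and $g(x)=x^3+r(x)$ on $[1/2,4]$, then every positive solution of (2.2) on $[1,3]$ has $\sigma(3)>\sigma_*$.*

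*Proof.* We check the hypotheses of Lemma 2.3 on $J_m$ for large $m$, uniformly in $g$.

By (2.7) and Lemma 2.1, $|G_1|+|G_3|\le K\epsilon_m$ on $J_m\times(0,3\lambda_m]$, with $K$ independent of $m$. Also, $G_0\to1$ uniformly on these sets as $m\to\infty$. This gives (a).

For (b), write
$$
g(x)=x^3+\epsilon_mW\big((x-b_{m+1})/\lambda_m\big)+e_m(x).
$$
The term $x^3$ contributes $O(\lambda_m)$ to $G_1$ and $G_3$. This is $o(\epsilon_m)$, because $\lambda_m\epsilon_m^{-3}\to0$. The remainder $e_m$ vanishes on $J_m$ and is bounded by $C(1+|x|^3)$. At the points considered in (b), it contributes only when $|Z|\ge1/(3\epsilon_m)$. Its contribution is therefore $O(\epsilon_m^2)$. Hence, Lemma 2.3 applies for all $m\ge m_2$, for some $m_2\ge m_1$.

On $[b_{m_2+1},4]$, the function $g$ is Lipschitz. Lemma 2.1 with a linear modulus, together with (3.1), gives $|d\sigma/d\mu|\le C\sigma$ on $[b_{m_2},3]$ while $\sigma\le1$. By Gronwall's inequality, there is $\sigma_*$ such that $\sigma(3)\le\sigma_*$ implies $\sigma(b_{m_2})\le\lambda_{m_2}$.

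In that case, Lemma 2.3 gives $\sigma(b_m)\le\lambda_m$ for all $m\ge m_2$. Since $b_m\to1$, this contradicts $\sigma(1)>0$. ∎

### 3.3. Proof of Theorem 3.1

*Part (i).* By Lemma 2.1, $\nabla F$ extends continuously to $\sigma=0$, with value $(f'(\mu),0)$. The trajectory is bounded. Hence, it is Lipschitz in time, and $\nabla F$ is uniformly continuous along it.

If $T=\infty$, then $\int_0^\infty|\nabla F|^2dt\le F(\mu(0),\sigma(0))-\min f$. Uniform continuity gives $\nabla F\to0$.

If $T<\infty$, the trajectory converges, and maximality forces the limit to have the form $(\bar\mu,0)$. Suppose $f'(\bar\mu)\ne0$. On some interval $[t_1,T)$, the quantity $\rho$ is defined and comparable to $\sigma$. By (2.4) and Lemma 2.1, $|\dot\rho|\le C\omega(\rho)^3$ there. Since $\rho\to0$,
$$
\int_0^{\rho(t_1)}\frac{ds}{\omega(s)^3}\le C(T-t_1),
$$
a contradiction. Hence, $f'(\bar\mu)=0$ and $\nabla F\to0$.

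*Part (ii).* Choose $R>6$ with $(R/6)^{1/8}\ge3/\sigma_*$. Let $g$ be the odd function given by
$$
g(x)=x^3+\sum_{k\ge0}R^{-3k}\,r(R^kx),\qquad x\ge0,
$$
and let $f(x)=\int_0^xg$. The summands are supported in the disjoint intervals $[R^{-k},2R^{-k}]$, so $g\in\mathcal G$. By (2.7), the $k$-th summand has modulus $8R^{-2k}\omega$. Thus, $f\in C^{1,\omega}_p$ is even and coercive, and $xf'(x)>0$ for $x\neq0$.

By symmetry, we may assume $\mu(0)>0$. The line $\mu=0$ is invariant, so $\mu$ stays positive. By (3.1), it decreases to a limit $\bar\mu\ge0$. By (3.2), $z\ge\min\{z(0),1\}$, so $\sigma$ is bounded.

Suppose $\bar\mu=0$. Then the trajectory is a positive graph over $(0,\mu(0)]$, and (3.2) gives $z\ge1$ for all small $\mu$.

Take $k$ large. For $\mu\in[3R^{-k},R^{1-k}/2]$, we have $g(x)=x^3$ on $[2\mu/3,4\mu/3]$. Hence, (3.2) holds on this interval, with right-hand side at least $1/8$. Integrating, we get $z\ge(R/6)^{1/8}$ at $\mu=3R^{-k}$. Therefore,
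$$
\sigma(3R^{-k})\le\sigma_*R^{-k}.
$$
The rescaled function $R^{3k}g(R^{-k}x)$ satisfies the hypotheses of Proposition 3.3. The curve $R^k\sigma(R^{-k}\mu)$ is a positive solution of its equation (2.2) on $[1,3]$, with value at most $\sigma_*$ at $3$. This is a contradiction.

Consequently, $\bar\mu>0$. Since $\dot\mu\le-\bar\mu^3/2$, we have $T<\infty$. A bounded maximal solution with finite lifetime satisfies $\sigma\to0$. Finally, $f'(\bar\mu)>0$. ∎

**Remark 3.4.** After collapse, one could continue along $\sigma=0$ by solving $\dot\mu=-f'(\mu)$, but this requires the derivative. Moreover, $d\sigma/d\mu\to0$ at a premature collapse, so $\int|d\mu|/\sigma$ diverges before the collapse point is reached.

## 4. Objectives with Lipschitz derivative

When $f'$ is Lipschitz, the flow cannot collapse on a slope, but it can still lose most of its variance. For $L\ge1$, let $\mathcal S_L$ be the class of functions $f$ on $\mathbb R$ such that $\frac12\le f'\le2$ and $f'$ is $L$-Lipschitz.

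**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds.*

*(i) For $f\in\mathcal S_L$, the trajectory from $(1,\sigma_0)$ reaches $\mu=0$, and $\sigma(\mu)\ge c\min\{\sigma_0,L^{-3/2}\}$ on $[0,1]$.*

*(ii) For $L\ge C$, there are $f\in\mathcal S_L$ and an interval $J\subset[0,1]$ of length at least $c$ such that $\sigma(\mu)\le CL^{-3/2}$ on $J$ whenever $\sigma_0\le c$.*

*In particular, for fixed $\sigma_0\le c$, the supremum of $\int_0^1d\mu/\sigma$ over $\mathcal S_L$ is of exact order $L^{3/2}$ as $L\to\infty$.*

*Proof.* (i) We have $\frac12\le G_0\le2$ and, by Lemma 2.1, $|G_1|+|G_3|\le CL\sigma$. By Gronwall's inequality, (2.2) has a positive solution on $[0,1]$.

Choose $c_1$ so that $|G_1|\le1/4$ when $\sigma\le c_1/L$. In that region, $\sigma/2\le\rho\le3\sigma$, and (2.4) gives $|d(\rho^{-2})/d\mu|\le CL^3$.

Let $s=\min\{\sigma_0,c_1/L\}$. If $\sigma(\mu)<s$, we integrate from the last preceding time at which $\sigma=s$. This yields
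$$
\sigma(\mu)^{-2}\le C(s^{-2}+L^3)\le C(\sigma_0^{-2}+L^3).
$$

(ii) Take $\omega(s)=\min\{Ls/2,a\}$, where $a\le1/4$ is a small absolute constant. Let $f'=1+r$, where $r$ is the profile of a finite chain $J_{m_1},\dots,J_{m_2}$ with $b_{m_1}=1$. Then $f\in\mathcal S_L$.

By (2.7) and Lemma 2.1, $|G_1|+|G_3|\le K\epsilon_m$ for $\sigma\le3\lambda_m$, with $K$ absolute and independent of $a$. Also, $|G_0-1|\le2a$. As in Proposition 3.3, the error in condition (b) is $O(\epsilon_m^2)=O(a\epsilon_m)$. We fix $a$ so small that Lemma 2.3 applies on every $J_m$.

It remains to choose the indices. We have
$$
\sum_{m=m_1}^{m_2}\ell_m\le C\big(a^{-3}\lambda_{m_1}+L^{-3}\lambda_{m_2}^{-2}\big).
$$
Take $m_1$ to be a large absolute constant. Take $m_2$ with $C_2L^{-3/2}\le\lambda_{m_2}<2C_2L^{-3/2}$, where $C_2$ is a large absolute constant. For large $L$, we have $m_2\ge m_1$, and the chain lies in $[0,1]$.

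If $\sigma_0\le\lambda_{m_1}$, Lemma 2.3 gives $\sigma\le3\lambda_{m_2}$ on $J=J_{m_2}$. Finally, $|J|\ge2\pi AL^{-3}\lambda_{m_2}^{-2}\ge c$. ∎

## 5. Convergence of the algorithm to a non-stationary point

We consider the algorithm of [7] without restart, adaptivity, or sparse sampling, and we let it run indefinitely. Its parameters include $n\ge3$, $\upsilon_1,\upsilon_2\in(0,1)$, $\gamma_1,\gamma_2>0$, and $p\in[0,1]$.

At step $j$, the algorithm forms a sample of size $n$ for the Gaussian density $\Gamma_j$ with parameters $(\mu_j,\sigma_j)$. A point $x$ drawn at an earlier step $k$ is accepted for reuse with probability $p\,\pi_{kj}(x)$, where
$$
\pi_{kj}(x)=\frac{\Gamma_j(x)/\Gamma_k(x)}{\sup(\Gamma_j/\Gamma_k)}\ \text{ if }\sigma_j<\sigma_k,\qquad \pi_{kj}=0\ \text{ otherwise}. \tag{5.1}
$$
Missing points are drawn independently from $\Gamma_j$.

The algorithm then follows the flow of the least squares quadratic $q_j$, up to the first time $T_j$ at which one of the four bounds in [7, Section 4.3] is saturated. In terms of $h_j=\int_0^{T_j}e^{-q_j''t}dt$, the update is
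$$
\begin{gathered}
\mu_{j+1}=\mu_j-h_jq_j'(\mu_j),\qquad \sigma_{j+1}=(1-h_jq_j'')\,\sigma_j,\\
h_j=\min\Big\{\frac{\upsilon_1\sigma_j}{|q_j'(\mu_j)|},\ \frac{\upsilon_2}{|q_j''|},\ \frac{\gamma_1\sigma_j}{\hat\epsilon_1},\ \frac{\gamma_2\sigma_j}{\hat\epsilon_2}\Big\}.
\end{gathered}\tag{5.2}
$$
A quotient with zero denominator is $+\infty$. We need only one property of the error estimators $\hat\epsilon_i$, which is immediate from their definition in [7, Sections 4.2–4.3]. If the sample lies within $\Lambda\sigma_j$ of $\mu_j$, with $\Lambda\ge1$, and $\hat R$ is the root mean square residual of the fit, then
$$
0\le\hat\epsilon_i\le C\Lambda^2\hat R/\sigma_j. \tag{5.3}
$$

We now define the objective. Let $M\ge16$ and $x_m=1/m$. We call $(x_{m+1},x_m)$, $m\ge1$, the $m$-th *tooth*, and we call the points $x_m$, $m\ge2$, *kinks*. Let $f$ be the locally Lipschitz function such that

- $f(x)=\frac{M+1}2\big(x+\frac{x^2}2\big)$ for $x\le0$;
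- $f'$ increases affinely from $1$ to $M$ on each tooth;
- $f'=M$ on $(1,\infty)$.

This function is coercive, and its only stationary point is the minimizer $-1$. All its difference quotients on $[-1/2,\infty)$ lie in $[1,M]$. Since $f(x_m)=\frac{M+1}2x_m$ and $x_m-x_{m+1}\le x_m^2$, it is differentiable at $0$, with $f'(0)=\frac{M+1}2$. We choose
$$
p_0=\prod_{i\ge0}P(Z\le i\upsilon_1/2)^{2n}>0,\qquad M=16\cdot4^{1/p_0}.
$$

**Theorem 5.1.** *Run the algorithm above on $f$, with $\mu_0\in(0,1/2]$ fixed. With probability tending to one as $\sigma_0\to0$, all sample points lie in $(0,1)$ and $(\mu_j,\sigma_j)\to(0,0)$.*

We prove the theorem in Section 5.4. Inside a tooth, the fit is exact, and $\sigma$ shrinks by a factor of order $M$. At a kink, $\sigma$ can grow, but only during a number of steps whose mean is bounded independently of $M$.

Until Section 5.3, we assume that no point is reused. The sample at step $j$ is then $\mu_j+\sigma_j\xi_{j,i}$, $1\le i\le n$, with independent standard Gaussians $\xi_{j,i}$. We fix $\eta>0$, small in terms of $M$ and the parameters. Constants $C$ may depend on $M$ and the parameters, but not on $\eta$ or $\sigma_0$.

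### 5.1. Least squares estimates

A state is *admissible* if $0<\mu\le3/4$ and $\sigma\le\eta\mu^8$. Step $j$ is *regular* if its state is admissible and $|\xi_{j,i}|\le\sigma_j^{-1/8}$ for all $i$. Let $\tau\le\infty$ be the first step that is not regular.

Teeth near $\mu$ have length comparable to $\mu^2$, whereas $\sqrt\sigma\le\sqrt\eta\,\mu^4$ at an admissible state. Thus, a regular sample lies in $[\mu_j/2,1)$ and straddles at most one kink. We call a regular step *mixed* if its sample straddles a kink, and *pure* otherwise. We ignore the null event that two sample points coincide or that one equals a kink. Set
$$
V_j=\mu_j-2\sqrt{\sigma_j},\qquad \kappa_j=8M\mu_j^{-2}.
$$
At an admissible state, $V_j>0$ and $\kappa_j\le\sigma_j^{-1/4}$.

**Lemma 5.2.** *At every regular step,*
$$
V_j-V_{j+1}\ge\sigma_j^{11/8}/C. \tag{5.4}
$$
*At every pure step,*
$$
\mu_{j+1}=\mu_j-\upsilon_1\sigma_j,\qquad \frac{\sigma_{j+1}}{\sigma_j}=\frac{q_j'(\mu_{j+1})}{q_j'(\mu_j)}\in[1-2\kappa_j\sigma_j,\,1]. \tag{5.5}
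$$

*Proof.* We drop the index $j$, write $\Delta$ for increments, and put $\Lambda=\sigma^{-1/8}$. On each tooth, $f''(x)\le2M/x^2$, and at each kink, $f'$ jumps downward. Hence, $f-\kappa x^2/2$ is concave on $[\mu/2,1]$.

Let $Q$ be the quadratic interpolating $f$ at three sample points. Then $Q''\le\kappa$. By the mean value theorem, $Q'\ge1$ somewhere in the range of the sample. Therefore,
$$
Q'(\mu-\Lambda\sigma)\ge1-2\kappa\Lambda\sigma\ge1/2.
$$
Jacobi's formula [3, 4] states that the least squares quadratic is a convex combination of these interpolants, with weights proportional to the squared Vandermonde determinants of the triples. Consequently,
$$
q''\le\kappa,\qquad d:=q'(\mu-\Lambda\sigma)\ge1/2.
$$

By (5.2), $\Delta\mu=-hd+\Lambda\Delta\sigma$. Hence,
$$
-\Delta V=hd+(w-\Lambda)\Delta\sigma,\qquad w=\frac{2}{\sqrt{\sigma}+\sqrt{\sigma+\Delta\sigma}}\in[2\Lambda,\,2\sigma^{-1/2}].
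$$
If $\Delta\sigma<0$, then $w|\Delta\sigma|\le2h\kappa\sqrt\sigma\le hd/2$. Thus, for either sign of $\Delta\sigma$,
$$
-\Delta V\ge\tfrac12\big(hd+\Lambda|\Delta\sigma|\big)\ge\tfrac14\max\{h,|\Delta\mu|,|\Delta\sigma|\}. \tag{5.6}
$$

Comparing $q$ with the constant $f(\mu)$ gives $\hat R\le M\Lambda\sigma$, so $\hat\epsilon_i\le C\Lambda^3$ by (5.3). By (5.2), at least one of the following holds: $|\Delta\mu|=\upsilon_1\sigma$, $|\Delta\sigma|=\upsilon_2\sigma$, or $h\ge\sigma/(C\Lambda^3)$. This proves (5.4).

At a pure step, $q$ coincides with $f$ on one tooth. Hence, $\hat\epsilon_i=0$, $0<q''\le\kappa$, and $q'(\mu)\ge1/2$. The first entry in the minimum in (5.2) is then the smallest, which gives (5.5). ∎

By (5.6), $T_j\le Ch_j\le C\sqrt\eta$ at a regular step. Thus, the cap on the time step in [7, Section 6.2] plays no role.

Summing (5.4), we obtain
$$
\sum\sigma_j^2\le C\eta^{5/8}, \tag{5.7}
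$$
where the sum is over all $j\le\tau$ whose state is admissible. By Markov's inequality, $P(|Z|>\sigma^{-1/8})\le C\sigma^2$. Conditioning on the past at each step, we get
$$
P(\tau<\infty\text{ and the state at }\tau\text{ is admissible})\le C\eta^{5/8}. \tag{5.8}
$$

### 5.2. Passing the kinks

For $B\ge1$, let $\Xi_B$ be the following event: for every $m$, at most $B+2m/p_0$ of the steps $j<\tau$ are mixed at kinks $x_k$ with $k\le m$.

**Lemma 5.3.** *We have $P(\Xi_B^c)\le\sum_{l>B}(2/e)^{p_0l/2}$.*

*Proof.* Let $j_1<j_2<\cdots$ be the mixed steps before $\tau$, and let $k_l$ be the index of the kink at step $j_l$. Set $k_l=\infty$ if there is no such step. The value $V_{j_l}$ is within $3\sqrt{\sigma_{j_l}}$ of $x_{k_l}$, so it is closer to this kink than to any other. Since $V_j$ decreases, $k_{l+1}\ge k_l$.

We condition on the history up to and including step $j_l$, and claim that $k_{l+1}>k_l$ with probability at least $p_0$. Let $j^*\le\infty$ be the first later step that is mixed or not regular. Put $z_j=(\mu_j-x_{k_l})/\sigma_j$.

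At $j=j_l+1$, we have $z_j\le C\sigma_j^{-1/8}$. If this bound holds at a pure step, then (5.5) gives
$$
z_{j+1}=(z_j-\upsilon_1)\frac{\sigma_j}{\sigma_{j+1}}\le z_j-\upsilon_1+C\sigma_j^{5/8}\le z_j-\frac{\upsilon_1}2.
$$
Since $\sigma_{j+1}\le\sigma_j$, the bound persists. Thus, the numbers $z_j$, $j_l<j\le j^*$, are at least $\upsilon_1/2$ apart.

Let $\mathcal A_j$ be the event that sample $j$ lies on one side of $x_{k_l}$. Its conditional probability given the past is $a_j\ge P(Z\le|z_j|)^n$. Separating the non-negative and the negative $z_j$, we get $\prod_{j_l<j\le j^*}a_j\ge p_0$ on every path.

The partial products of $\mathbf 1_{\mathcal A_j}/a_j$, stopped at $j^*$, therefore form a martingale with mean one that is bounded by $1/p_0$. Hence, all these events occur with probability at least $p_0$. This proves the claim.

It follows that $E\,2^{-k_l}\le(1-p_0/2)^l\le e^{-p_0l/2}$. By Markov's inequality, $P(k_l<p_0l/2)\le(2/e)^{p_0l/2}$. If $\Xi_B$ fails, then $k_l<p_0l/2$ for some $l>B$. ∎

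**Proposition 5.4.** *Fix $\mu_0,\eta,B$, and let $\sigma_0$ be small enough. On $\Xi_B$, the state at every finite $j\le\tau$ is admissible. On $\Xi_B\cap\{\tau=\infty\}$, we have $(\mu_j,\sigma_j)\to(0,0)$.*

*Proof.* The initial state is admissible for small $\sigma_0$. Let $1\le j\le\tau$. Since step $j-1$ is regular, $\mu_j>0$ and $\sigma_j\le3\eta\mu_j^8$. Also, $\mu_j\le V_0+2\sqrt{\sigma_j}\le3/4$.

Define $m$ by $x_{m+1}\le\mu_j<x_m$, and define $m_0$ in the same way from $\mu_0$. Because $V$ decreases, all earlier mixed steps occurred at kinks of index at most $m+1$. Each of them multiplies $\sigma$ by at most $2$. Pure steps do not increase $\sigma$.

For $m_0<k<m$, the iterates have crossed the part of tooth $k$ where $2\le f'\le M/2$. Its distance to the ends of the tooth is at least $(x_k-x_{k+1})/M$. For small $\eta$, the first iterate in this part has $f'\ge M/4$, and every regular sample taken from this part lies in tooth $k$. By (5.5), the iterates then move left and preserve $\sigma/f'(\mu)$ until $f'(\mu)<2$. Thus, the crossing multiplies $\sigma$ by at most $8/M$.

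Since $8/M=2^{-1-2/p_0}$, on $\Xi_B$ we obtain
$$
\sigma_j\le\sigma_0\,2^{B+2(m+1)/p_0}\,(8/M)^{m-m_0-1}=C'\sigma_0\,2^{-m},
$$
where $C'$ depends only on $B$, $m_0$, and $p_0$. For small $\sigma_0$, this is at most $\eta(m+1)^{-8}\le\eta\mu_j^8$, for every $m$. Hence, the state is admissible.

Now suppose $\tau=\infty$. By (5.7), $\sigma_j\to0$. Since $V_j$ is positive and decreasing, $\mu_j\to\bar\mu\ge0$, and $\mu_j\ge\bar\mu$ for all $j$.

If $\bar\mu>0$, only finitely many kinks are straddled. On $\Xi_B$, all but finitely many steps are then pure. By (5.5), $\sum\sigma_j<\infty$ and $\sigma_{j+1}\ge(1-16M\bar\mu^{-2}\sigma_j)\sigma_j$ for large $j$. These two facts keep $\sigma_j$ away from zero, a contradiction. Hence, $\bar\mu=0$. ∎

### 5.3. Rejection sampling

Reused points need not be Gaussian conditionally on the past. We avoid this difficulty by showing that, with high probability, no point is reused.

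**Lemma 5.5.** *On $\{\tau=\infty\}$,*
$$
\sum_{k<j}\ \sum_{i=1}^n\pi_{kj}(\mu_k+\sigma_k\xi_{k,i})\le C\eta^{5/4}.
$$

*Proof.* Fix $k<j$ with $s=\sigma_j/\sigma_k<1$. Put $D=(\mu_k-\mu_j)/\sigma_k$ and $\zeta=D/(1-s^2)$. Completing the square in (5.1) gives
$$
\pi_{kj}(\mu_k+\sigma_k\xi)=\exp\Big(-\frac{1-s^2}{2s^2}(\xi+\zeta)^2\Big).
$$
We write
$$
\mu_k-\mu_j=(V_k-V_j)+2\big(\sqrt{\sigma_k}-\sqrt{\sigma_j}\big),
$$
where both terms are positive. By (5.4), the first term gives $D\ge\sigma_k^{3/8}/C$. Since $1-s^2\le4(1-\sqrt s)$, the second gives $\zeta\ge\frac12\sigma_k^{-1/2}\ge2|\xi_{k,i}|$. Therefore,
$$
\frac{1-s^2}{2s^2}(\xi_{k,i}+\zeta)^2\ge\frac{D\zeta}{8s^2}\ge\frac{\sigma_k^{-1/8}}{Cs^2}\ge\frac{\sigma_j^{-1/8}}{C}.
$$
Each term of the sum is thus at most $C\sigma_j^4\le C\sigma_j^2\sigma_k^2$. We conclude by (5.7). ∎

### 5.4. Proof of Theorem 5.1

We run the algorithms with and without reuse on the same variables $\xi_{j,i}$, and we use independent uniform variables for the acceptance tests. The two runs coincide until a stored point is accepted.

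Let $\sigma_0$ be as small as Proposition 5.4 requires. By that proposition, (5.8), and Lemma 5.3, the event $\Xi_B\cap\{\tau=\infty\}$ has probability at least
$$
1-C\eta^{5/8}-\sum_{l>B}(2/e)^{p_0l/2}.
$$
On this event, the run without reuse satisfies the conclusion of the theorem. By Lemma 5.5, the conditional probability that any stored point is accepted is at most $C\eta^{5/4}$. Since $\eta$ can be arbitrarily small and $B$ arbitrarily large, the theorem follows. ∎

## 6. Conclusions and future work

Coercivity, continuous differentiability, and uniqueness of the critical point do not guarantee that the relaxation flow finds the minimizer. In terms of moduli of continuity, the condition that excludes premature collapse is $\int_0^1\omega^{-3}=\infty$. The same cubic mechanism determines the worst-case loss of variance on smooth slopes.

For the sampling algorithm, we have not determined the sharp regularity. The objective in Theorem 5.1 is not $C^1$, and its slope ratio $M$, which we did not optimize, is very large. With a fixed $\upsilon_1$, discretization and sampling errors compete with the cubic term in (2.4), so the threshold may differ from $1/3$. It would be interesting to know whether a $C^1$ counterexample exists for the algorithm, and whether the restart strategy of [7] removes the obstruction.
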